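\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V_d(\nu)}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ec}{\mathcal E_{\rm copy}}
\newcommand{\Eb}{\mathcal E_{\rm bit}}
\newcommand{\Em}{\mathcal E_{\rm marg}}
\newcommand{\poly}{\mathrm{poly}}

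\begin{document}

\title{\textbf{Tomography of Virtual Quantum Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum Markov chain on three $d$-dimensional systems can be learned from about $d^4$ copies, whereas a general state requires about $d^6$. Chen, Zhu, He, Jing and Wang asked whether virtual quantum Markov chains (VQMCs) share this advantage. We answer the question for the class of states whose virtual non-Markovianity is at most $\nu$. Suppose that $\nu\geq 1/\log d$ and that $d^4(\log d)^a$ copies are measured jointly, where $a$ is a sufficiently large constant. As $d\to\infty$, the optimal worst-case infidelity is $\Theta(\min\{1,\nu\log\log d\})$. The best estimator based on the two-body marginals only reaches $\Theta(\min\{1,\nu\log d\})$. Our lower bound comes from exact VQMCs which, for each fixed $k$, require $\Omega(d^{4+2/(2^k-1)})$ copies to exceed the fidelity $(2/(2^\nu+1))^k$ by a constant. We determine the optimal infidelity up to universal constants for all larger budgets, up to a constant fraction of $d^6$. For classical descriptions of $d^4(\log d)^a$ bits we obtain the sharp value $(1+o(1))(1-(\log d)^{-\nu/2})$.
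\end{abstract}

\section{Introduction}

A tripartite state $\rho_{ABC}$ is a quantum Markov chain (QMC) when a channel acting on $B$ regenerates the lost system $C$~\cite{Petz,HJPW}. The channel can be taken to be the Petz map, so a QMC is a function of its marginals $\rho_{AB}$ and $\rho_{BC}$. Gao and Yu~\cite{GaoYu} turned this fact into a saving for state tomography. When all three systems have dimension $d$, a QMC is learned to a small constant error from $\widetilde\Theta(d^4)$ copies. A general state requires $\widetilde\Theta(d^6)$ copies~\cite{Haah,OW}.

Chen, Zhu, He, Jing and Wang~\cite{VQMC} introduced a much larger class. A \emph{virtual quantum Markov chain} (VQMC) is a state that satisfies
\begin{equation}\label{eq:vqmc}
\rho_{ABC}=(c_1\cN_1-c_2\cN_2)(\rho_{AB})
\end{equation}
for some channels $\cN_1,\cN_2$ from $B$ to $BC$ and some $c_1,c_2\geq0$. Its \emph{virtual non-Markovianity} $\nu(\rho_{ABC})$ is the least possible value of $\log(c_1+c_2)$. This quantity measures the sampling overhead of the recovery and vanishes exactly on QMCs. Ref.~\cite{VQMC} closes by asking whether classes of VQMCs other than QMCs are easier to learn than general states, and whether VQMCs admit an analogue of the universal recovery map. In equal dimensions VQMCs are dense among all states, by the criterion of~\cite[Theorem~1]{VQMC}. An advantage therefore needs a quantitative promise, and the natural one is $\nu(\rho_{ABC})\leq\nu$.

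However, the existing tools do not reveal what this promise is worth. Linear reconstruction methods~\cite{Baumgratz,Holzapfel,Fanizza} rest on rank or conditioning assumptions. Recovery theorems~\cite{FR,SFR} rest on the conditional mutual information, which can be large for a well recoverable state~\cite{SR} and does not determine the virtual overhead~\cite{LLX}. Combined with a continuity bound, they give an infidelity of order $\nu\log d$.

In this paper, we show that the optimal dependence on the dimension is doubly logarithmic. Suppose that $n=md^4$ copies are measured jointly, where $m$ is at least a fixed polynomial in $\log d$ and $1/\nu$, and at most a fixed fraction of $d^2$. Then the optimal worst-case infidelity is
\begin{equation}\label{eq:law}
\Theta\Big(\min\Big\{1,\ \nu\log\frac{4\log d}{\log m}\Big\}\Big)
\end{equation}
(cf.~Theorem~\ref{thm:main}). In particular, $\widetilde O(d^4)$ copies give a vanishing error if and only if $\nu=o(1/\log\log d)$. We also solve the companion problem of describing a VQMC with $n$ classical bits, where we find the sharp leading constant for $m=d^{o(1)}$. Estimators based on the two-body marginals cannot reach~\eqref{eq:law}, since for them the order $\min\{1,\nu\log d\}$ is optimal (cf.~Proposition~\ref{prop:marg}).

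Both halves of~\eqref{eq:law} reflect the monogamy of entanglement. For the lower bound (cf.~Sec.~\ref{sec:lower}), we build a VQMC from a ladder of states, each obtained from the previous one by a channel on $B$. A rung hides many more than $d^4$ parameters by consuming slightly more than half of the remaining entanglement between $A$ and $B$, so there is room for about $\log\log d$ rungs. For the upper bound (cf.~Sec.~\ref{sec:upper}), we show that every VQMC obeys a one-shot version of this halving rule. This yields a short classical description, which the shadow tomography protocol of Chen, O'Donnell, Pelecanos and Wright~\cite{COPW} lets us convert into an estimator. Our results concern the number of copies, and we make no claim of computational efficiency.

\section{Learning virtual quantum Markov chains}\label{sec:setting}

The systems $A,B,C$ have dimension $d\geq2$, and smaller systems are regarded as subspaces of them. Logarithms are to base two. We write $\pi_X$ for the maximally mixed state of $X$ and $\Phi$ for a maximally entangled state. For a vector $\xi$, not necessarily normalized, $\xi_X$ is the marginal of $\ketbra\xi\xi$ on $X$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The Bures distance $D(X,Y)$ between positive semidefinite operators is the least distance between their purifications. It is a metric, it contracts under channels, and
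\begin{equation}\label{eq:bures}
D(X,Y)^2=\tr X+\tr Y-2\|\sqrt X\sqrt Y\|_1\leq\|X-Y\|_1 .
\end{equation}

\begin{definition}[Learning errors]
For $\nu>0$, let $\cV$ be the set of states with $\nu(\rho_{ABC})\leq\nu$. The error of an estimator $\hat\rho$ is $\sup_{\rho\in\cV}\EE[1-F(\rho,\hat\rho)]$. We denote the infimum of this error by
\begin{itemize}
\item $\Ec(n)$, when $\hat\rho$ is the outcome of a measurement on $\rho^{\ox n}$;
\item $\Eb(n)$, when $\hat\rho$ is the best approximation to $\rho$ in a fixed list of at most $2^n$ states;
\item $\Em$, when $\hat\rho$ is a function of the exact marginals $\rho_{AB},\rho_{BC},\rho_{AC}$.
\end{itemize}
\end{definition}

Throughout the paper we use the parameters
\begin{equation}\label{eq:lambda}
\lambda=\frac{2}{2^\nu+1}=\frac{2^{-\nu/2}}{\cosh(\nu\ln 2/2)},\qquad \delta=1-\lambda=\tanh(\nu\ln2/2)=\Theta(\min\{1,\nu\}).
\end{equation}
Taking the trace in~\eqref{eq:vqmc} gives $c_1-c_2=1$. Hence $c_1+c_2\leq2^\nu$ implies $c_1\leq1/\lambda$, and every $\rho\in\cV$ has a channel $\cN$ with
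\begin{equation}\label{eq:dom}
\cN(\rho_{AB})\geq\lambda\rho_{ABC}.
\end{equation}
In the other direction, $\rho\in\cV$ whenever some channel satisfies
\begin{equation}\label{eq:suff}
\cN(\rho_{AB})=\lambda\rho_{ABC}+\delta\,\rho_A\ox\pi_{BC}.
\end{equation}
Indeed, we can take $\cN_1=\cN$ and let $\cN_2$ replace its input by $\pi_{BC}$, which gives $c_1+c_2=(1+\delta)/\lambda=2^\nu$.

We first determine what can be achieved from the marginals, which is the approach taken for QMCs in~\cite{GaoYu}.

\begin{proposition}\label{prop:marg}
For $d\geq8$ and $\nu\geq1/d$, we have $\Em=\Theta(\min\{1,\nu\log d\})$.
\end{proposition}

\begin{proof}
For the upper bound we use the argument of Alicki and Fannes~\cite{AF}. By~\eqref{eq:dom}, $\cN(\rho_{AB})=\lambda\rho+\delta\rho'$ for some state $\rho'$. Data processing and the almost-convexity of the conditional entropy give
\[
H(A|B)_\rho\leq\lambda H(A|BC)_\rho+\delta H(A|BC)_{\rho'}+h_2(\delta),
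\]
where $h_2$ is the binary entropy. Thus $I(A:C|B)_\rho\leq2\delta\log d+h_2(\delta)=O(\delta\log d)$. By~\cite{SFR}, there is a channel $\mathcal R$ depending only on $\rho_{BC}$ such that $F(\rho,\mathcal R(\rho_{AB}))\geq2^{-I(A:C|B)_\rho}$. The bound follows.

For the lower bound, put $L=\lfloor\log d\rfloor-2$ and define classical states $\rho^{(z)}$, $z\in\{0,1\}$, as follows. The system $A$ holds a uniform string $a\in\{0,1\}^L$. The system $B$ holds a uniform bit $s$ and the prefix $a_1\cdots a_j$. The length $j$ is independent of $(a,s)$. It equals $L$ with probability $\lambda^L$, and each value $0\leq j<L$ has probability $\delta\lambda^j$. The system $C$ holds $a_{j+1}\oplus s\oplus z$ if $j<L$, and a uniform bit if $j=L$. The three two-body marginals do not depend on $z$.

Consider the following channel on $B$. If $0<j<L$, it removes $a_j$ from the prefix and writes $a_j\oplus s\oplus z$ into $C$. If $j=L$, it does the same with probability $\delta$, and otherwise it prepares a uniform bit in $C$. If $j=0$, it outputs $\pi_{BC}$. This channel satisfies~\eqref{eq:suff}, so $\rho^{(z)}\in\cV$.

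Now measure whether $j=L$ and, if not, the parity of $C$, $a_{j+1}$ and $s$. With $p=\lambda^L$, the two states give the distributions $(p,1-p,0)$ and $(p,0,1-p)$. Let their common estimate $\hat\rho$ give $(q_*,q_0,q_1)$, and choose $z$ with $q_z\leq q_{1-z}$. Since $q_*+2q_z\leq1$, the Cauchy--Schwarz inequality gives
\[
F(\rho^{(z)},\hat\rho)\leq\big(\sqrt{pq_*}+\sqrt{(1-p)q_z}\big)^2\leq p+\tfrac12(1-p).
\]
Hence $\Em\geq(1-\lambda^L)/2=\Omega(\min\{1,\nu\log d\})$.
\end{proof}

\begin{remark}
The two states above satisfy $\|\rho^{(0)}-\rho^{(1)}\|_1=2(1-\lambda^L)$. Any recovery map chosen from the marginals, positive or not, therefore has trace-norm error at least $1-\lambda^L$ on one of them. For every $\nu>0$ and $d\geq8$, this rules out an exact universal virtual recovery map on $\cV$.
\end{remark}

\section{Virtual quantum Markov chains that are hard to learn}\label{sec:lower}

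We now replace the classical ladder by a quantum one, whose rungs are hard for every estimator.

\begin{theorem}\label{thm:lower}
There is a universal constant $\mathsf c>0$ such that the following holds for all $\nu>0$ and all integers $k\geq1$, $q\geq2$ and $d\geq\max\{k+1,q\}$. If
\[
1\leq n\leq\frac{\mathsf c}{k^2q^3}\,d^{\,4+2/(2^k-1)},
\]
then both $\Ec(n)$ and $\Eb(n)$ are at least $(1-5/q)(1-\lambda^k)$. The bound already holds for a family of states with a common marginal $\rho_{AB}$.
\end{theorem}

\begin{proof}
\emph{The states.} Put $\ell=\lfloor\log(d/(k+1))\rfloor$ and $h=\lfloor\ell/(2^k-1)\rfloor$. We use the systems
\[
A=A_1\cdots A_k,\qquad B=JB_0B_1\cdots B_k,\qquad C=C'C''.
\]
For $1\leq j\leq k$, each of $A_j$ and $B_j$ consists of $2^{k-j}h$ qubits. The system $B_0$ consists of $\ell-(2^k-1)h$ qubits, and $J$ is a flag of dimension $k+1$. The dimensions of $C'$ and $C''$ are $\lfloor d/q\rfloor$ and $q$.

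Let $X_j=A_jB_0\cdots B_jC'$. The system $A_j$ has exactly $h$ more qubits than $B_{j+1}\cdots B_k$, so all the $X_j$ have the same dimension
\begin{equation}\label{eq:N}
N=2^{\ell+h}\lfloor d/q\rfloor\geq\frac{d^{\,2+1/(2^k-1)}}{64kq}.
\end{equation}
Here we used $2^\ell\geq d/(4k)$ and $2^h\geq\frac12 2^{\ell/(2^k-1)}\geq\frac18d^{1/(2^k-1)}$.

Independently for each $j$, draw independent Haar unitaries $U_1,\dots,U_q$ on $X_j$, and define an isometry and a state on $X_jC''$ by
\[
W=\frac1{\sqrt q}\sum_{y=1}^qU_y\ox\ket y_{C''},\qquad\omega_j=\frac{WW^\dagger}N .
\]
Then $\tr_{C''}\omega_j=\pi_{X_j}$ and $\omega_j\leq q\,\pi_{X_jC''}$. The rungs of the ladder are
\begin{align*}
\tau^{(0)}&=\ketbra00_J\ox\pi_{B_0C}\ox\bigotimes_{i\geq1}\Phi_{A_iB_i},\\
\tau^{(j)}&=\ketbra jj_J\ox\pi_{A_1\cdots A_{j-1}}\ox\omega_j\ox\bigotimes_{i>j}\Phi_{A_iB_i}\qquad(1\leq j\leq k).
\end{align*}
We set $\rho=\sum_{j=0}^kp_j\tau^{(j)}$, with $p_0=\lambda^k$ and $p_j=\delta\lambda^{k-j}$ for $j\geq1$. The marginal $\rho_{AB}$ does not depend on the random unitaries.

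\emph{Virtual recovery.} The marginal of $\omega_j$ on $A_j$ is maximally mixed, so $\omega_j$ is the Choi state of a channel from $B_j$ to $B_0\cdots B_jC$. Let $\Lambda_j$ discard $B_0\cdots B_{j-1}$, apply this channel, and reset the flag to $j$. Then $\Lambda_j(\tau^{(j-1)}_{AB})=\tau^{(j)}$. Let $\Lambda_0$ append $\pi_C$, and let $\Lambda_{k+1}$ replace its input by $\pi_{BC}$.

Define $\cN$ to measure $J$ and to apply $\lambda\Lambda_0+\delta\Lambda_1$ on outcome $0$ and $\Lambda_{j+1}$ on outcome $j\geq1$. The weights satisfy $\delta p_0=\lambda p_1$, $p_j=\lambda p_{j+1}$ for $1\leq j<k$, and $p_k=\delta$. Hence~\eqref{eq:suff} holds and $\rho\in\cV$.

\emph{A fixed state is far from $\omega_j$.} We use the following concentration inequality~\cite[Theorem~5.17]{Meckes}. If a real function $f$ of independent Haar unitaries of size $N$ is $\kappa$-Lipschitz for the metric $(\sum_y\|U_y-U_y'\|_2^2)^{1/2}$, then $\Pr[f\geq\EE f+s]\leq\exp(-(N-2)s^2/(24\kappa^2))$.

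Fix a state $\sigma$ on $X_jC''$ and let $f=\sqrt{F(\omega_j,\sigma)}=\|\sqrt\sigma W\|_1/\sqrt N$. By H\"older's inequality we can take $\kappa=(qN)^{-1/2}$. Moreover, $f\leq\|\sqrt\sigma W\|_2$ and $\EE\,WW^\dagger=I/q$, so $\EE f\leq q^{-1/2}$. With $s=q^{-1/2}$ we obtain
\begin{equation}\label{eq:tail}
\Pr[F(\omega_j,\sigma)\geq4/q]\leq e^{-N(N-2)/24}.
\end{equation}

\emph{Every estimate is far from $\rho$.} Given an estimate $\hat\rho$, measure $J$, with one extra outcome for the complement of the subspace in use. Let $\hat\omega_j$ be the marginal on $X_jC''$ conditioned on outcome $j$, or the maximally mixed state if this outcome has probability zero. Monotonicity of the fidelity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:blocks}
F(\rho,\hat\rho)\leq p_0+\sum_{j=1}^kp_jF(\omega_j,\hat\omega_j).
\end{equation}
We claim that, for both kinds of estimator,
\begin{equation}\label{eq:change}
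\Pr[F(\omega_j,\hat\omega_j)\geq4/q]\leq q^ne^{-N(N-2)/24}.
\end{equation}
For a list of $2^n$ states, this follows from~\eqref{eq:tail} and the union bound. For a measurement, condition on all $\omega_i$ with $i\neq j$, and let $\bar\rho$ be $\rho$ with $\omega_j$ replaced by $\pi_{X_jC''}$. Then $\rho^{\ox n}\leq q^n\bar\rho^{\ox n}$. The joint law of $(\omega_j,\hat\rho)$ is therefore at most $q^n$ times the law obtained by measuring $\bar\rho^{\ox n}$. Under the latter law $\hat\rho$ is independent of $\omega_j$, so~\eqref{eq:tail} applies and proves~\eqref{eq:change}.

By~\eqref{eq:N} and the assumption on $n$, we have $N^2\geq nq/(4096\,\mathsf c)$. For small enough $\mathsf c$, the right side of~\eqref{eq:change} is at most $1/q$. Thus $\EE F(\omega_j,\hat\omega_j)\leq5/q$, and~\eqref{eq:blocks} gives $\EE[1-F(\rho,\hat\rho)]\geq(1-5/q)(1-p_0)$. The worst-case error is at least this average.
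\end{proof}

\begin{example}
Take $\nu=\log3$, the value found in~\cite{VQMC} for the W state, so that $\lambda=1/2$. As $d\to\infty$, any fixed infidelity below $1/2$ requires $\Omega(d^6)$ copies. Any fixed infidelity below $3/4$ requires $\Omega(d^{14/3})$ copies, and below $7/8$ it requires $\Omega(d^{30/7})$. More generally, for all fixed $\nu>0$ and $\epsilon<1$, there is an $\alpha>0$ such that infidelity $\epsilon$ requires $\Omega(d^{4+\alpha})$ copies.
\end{example}

\begin{remark}
Shifting a slowly varying distribution along a ladder is a familiar device from embezzlement~\cite{LTW}. Here the geometric weights make the recovery exact after one subtraction. The halving of the block sizes is what makes all $k$ rungs equally hard.
\end{remark}

\section{Compressing virtual quantum Markov chains}\label{sec:upper}

We next show that no VQMC is substantially harder than the ladder. Let $\rho\in\cV$, let $\cN$ satisfy~\eqref{eq:dom}, and put $\cT=\tr_C\circ\,\cN$. Choose a purification $\psi$ of $\rho_{AB}$ on $ABR$ and a Stinespring isometry $V:B\to BE$ of $\cT$, with $d_R=d_E=d^2$. A dilation of $\cN$ is also a dilation of $\cT$, so there is a channel $\cM$ from $E$ to $C$ with
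\begin{equation}\label{eq:factor}
\cN(\rho_{AB})=\cM\big((V\psi)_{ABE}\big).
\end{equation}
The pair $(\psi,V)$ has $O(d^4)$ parameters. The difficulty lies in $\cM$, which has about $d^6$.

The following calculation motivates the proof, although it is not used in it. Write $B'$ for the output copy of $B$. Strong subadditivity gives $H(E)=H(AB'R)\leq H(B'|A)+H(B)$, and hence
\begin{equation}\label{eq:halving}
I(AB':E)\leq2\log d+I(A:B)-2I(A:B').
\end{equation}
The input of $\cM$ can thus share more than $2\log d$ bits with $AB'$ only if $\cT$ destroys more than half of the mutual information between $A$ and $B$. We will apply a one-shot form of~\eqref{eq:halving} separately at each scale of this mutual information.

Call a pair $(\psi,V)$ of a unit vector and an isometry on the above systems \emph{admissible} if $\cT=\tr_E(V\cdot V^\dagger)$ satisfies $\cT(\psi_{AB})\geq\lambda\psi_{AB}$. The pair in~\eqref{eq:factor} is admissible. Given an admissible pair and $0<\eta\leq1$, define the state
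\[
\beta=\frac\eta{1+\eta}\sum_{i\geq0}(1+\eta)^{-i}\,\cT^i(\pi_B).
\]
It satisfies
\begin{equation}\label{eq:beta}
\cT(\beta)\leq(1+\eta)\beta,\qquad\beta\geq\frac\eta{2d}I_B .
\end{equation}

Our first lemma treats a single scale. It provides a test $Q$ for strong correlations such that, when the output fails the test, the input can be replaced by a weakly correlated vector at little cost. The splitting of $\psi$ in its proof is a variant of the smoothing argument of Datta and Renner~\cite{DR}.

\begin{lemma}\label{lem:cut}
Let $(\psi,V)$ be admissible and $t\geq1$. There are an operator $0\leq Q\leq I_{AB}$, an operator $\alpha\geq0$ on $A$ with $\tr\alpha\leq1$, and a vector $\psi'$ with $\|\psi-\psi'\|\leq1$, such that
\begin{equation}\label{eq:cut}
\tr_BQ\leq\frac{2d}{\eta t}I_A,\qquad\psi'_{AB}\leq t\,\alpha\ox\beta,\qquad\|(I-Q)V(\psi-\psi')\|^2\leq\frac\delta\lambda\tr[Q\,\cT(\psi_{AB})]+\eta .
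\end{equation}
\end{lemma}

\begin{proof}
Consider the following pair of semidefinite programs.
\begin{equation*}
\begin{aligned}
&\textbf{Primal}\\
\max\ &\tr[Q\psi_{AB}]\\
\text{s.t. }&0\leq Q\leq I_{AB},\\
&t\,\tr_B[Q(I_A\ox\beta)]\leq I_A,
\end{aligned}
\qquad\qquad
\begin{aligned}
&\textbf{Dual}\\
\min\ &\tr Y+\tr\alpha\\
\text{s.t. }&Y\geq0,\ \alpha\geq0,\\
&\psi_{AB}\leq Y+t\,\alpha\ox\beta .
\end{aligned}
\end{equation*}
Both are strictly feasible, so they attain a common value $g\leq1$. Let $Q,Y,\alpha$ be optimal. The first inequality in~\eqref{eq:cut} follows from~\eqref{eq:beta}.

Put $Z=t\,\alpha\ox\beta$ and $\psi'=Z(Y+Z)^{-1}\psi$, with the inverse taken on the support. Then
\[
\psi'_{AB}\leq Z(Y+Z)^{-1}Z\leq Z .
\]
In the same way, $\psi-\psi'=Y(Y+Z)^{-1}\psi$ satisfies $(\psi-\psi')_{AB}\leq Y$. In particular, its norm is at most one.

Let $g'=\tr[Q\,\cT(\psi_{AB})]$. The two constraints and~\eqref{eq:beta} give $g'\leq\tr[Q\,\cT(Y)]+(1+\eta)\tr\alpha$. Therefore
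\begin{equation}\label{eq:flux}
\|(I-Q)V(\psi-\psi')\|^2\leq\tr[(I-Q)\cT(Y)]\leq\tr Y+(1+\eta)\tr\alpha-g'\leq g-g'+\eta .
\end{equation}
Admissibility gives $g\leq g'/\lambda$, which completes the proof.
\end{proof}

The next definition is our one-shot substitute for the condition $I(AB':E)\leq\log K$.

\begin{definition}[Simple vector]
A vector on $ABER$ is \emph{$K$-simple} if it equals $O\zeta$, where $O$ is an operator on $AB$ with $\|O\|_\infty\leq1$, $\zeta$ is a vector with $\|\zeta\|\leq2$, and
\[
\|O\|_2^2\cdot\rank\zeta_E\cdot\|\zeta_R\|_\infty\leq K .
\]
\end{definition}

In the rest of this section, $\poly$ denotes a quantity bounded by a universal power of $2k\log d/\delta$.

\begin{lemma}\label{lem:decomp}
Let $\delta\leq1/2$, let $k\geq1$ be an integer, and let $(\psi,V)$ be admissible. There is a sum $\xi$ of $\poly$ many $K$-simple vectors, with $K=d^{\,2+2/(2^k-1)}\poly$, such that
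\[
\|V\psi-\xi\|\leq\sqrt{1-\lambda^{k-1}}+\sqrt\delta .
\]
\end{lemma}

\begin{proof}
We fix $\eta$ at the end. Put $u=6\eta^{-2}d^{2/(2^k-1)}$ and $t_j=u^{2^j-1}$, so that
\begin{equation}\label{eq:t}
t_0=1,\qquad t_j=u\,t_{j-1}^2,\qquad t_k\geq2d^2/\eta .
\end{equation}
For $1\leq j<k$, let $Q_j,\alpha_j,\psi_j$ be given by Lemma~\ref{lem:cut} with $t=t_j$. Set $\psi_k=\psi$ and $\alpha_k=\pi_A$. Then $\|\psi_j\|\leq2$ and $(\psi_j)_{AB}\leq t_j\,\alpha_j\ox\beta$ for all $1\leq j\leq k$. For $j=k$ this follows from~\eqref{eq:beta} and~\eqref{eq:t}.

\emph{Step 1: nested projectors.} Set $P_k=0$ and $P_0=I_{AB}$. For $j=k-1,\dots,1$, let $P_j$ be the sum of $P_{j+1}$ and the spectral projector of $P_{j+1}^\perp Q_jP_{j+1}^\perp$ for the eigenvalues above $\eta^2$. Then $P_j^\perp Q_jP_j^\perp\leq\eta^2I$, which implies
\begin{equation}\label{eq:PQ}
\|P_j^\perp Q_j\|_\infty\leq\eta,\qquad Q_j\leq P_j+2\eta I .
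\end{equation}
Since $P_{j+1}^\perp Q_jP_{j+1}^\perp\leq2(Q_j+P_{j+1})$, we also have $P_j\leq3\eta^{-2}(Q_j+P_{j+1})$. Downward induction, using~\eqref{eq:cut} and $t_{j+1}\geq6\eta^{-2}t_j$, now gives
\begin{equation}\label{eq:small}
\tr_BP_j\leq\frac{12d}{\eta^3t_j}I_A .
\end{equation}
This bound also holds for $j=0$. The projectors $\Delta_j=P_{j-1}-P_j$, $1\leq j\leq k$, are mutually orthogonal and sum to the identity.

\emph{Step 2: the total error.} Let $\mu_j=\|P_jV\psi\|^2$. For $1\leq j<k$, Eqs.~\eqref{eq:cut} and~\eqref{eq:PQ} and $\delta/\lambda\leq1$ give
\[
\|\Delta_jV(\psi-\psi_j)\|^2\leq\big(\|(I-Q_j)V(\psi-\psi_j)\|+\eta\big)^2\leq\frac\delta\lambda\mu_j+6\eta .
\]
We approximate each component $\Delta_jV\psi$ by $\Delta_jV\psi_j$ or by $0$, whichever is closer. There is no error for $j=k$. For $j<k$ the squared error is at most $e_j+6\eta$, where
\[
e_j=\min\Big\{\mu_{j-1}-\mu_j,\ \frac\delta\lambda\mu_j\Big\}.
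\]
Let $r_j=1-e_1-\dots-e_j$. The first term of the minimum gives $r_j\geq\mu_j$. The second then gives $r_{j-1}=r_j+e_j\leq r_j/\lambda$, so $r_{k-1}\geq\lambda^{k-1}$. The errors are orthogonal, so their sum has squared norm at most $1-\lambda^{k-1}+6k\eta$.

\emph{Step 3: each component is nearly a sum of simple vectors.} Fix $j$. For powers of two $a$ and $b$, let $\Pi_a$ be the spectral projector of $\alpha_j+\pi_A$ for the interval $(a/2,a]$, and let $\Pi'_b$ be that of $\beta$ for $(b/2,b]$. Their ranks are at most $4/a$ and $2/b$. For at most $(\log(d/\eta)+2)^2$ pairs $(a,b)$ are both projectors nonzero. The vector $\Delta_jV\psi_j$ is the sum over these pairs of $O\chi$, where
\[
O=\Delta_j\Pi_a,\qquad\chi=V(\Pi_a\ox\Pi'_b)\psi_j .
\]
Put $\kappa=12d/(\eta^3t_{j-1})$. Since $\Delta_j\leq P_{j-1}$, Eq.~\eqref{eq:small} gives $\tr_BO^\dagger O\leq\kappa\Pi_a$. Complementary marginals of a vector have the same nonzero eigenvalues, so
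\begin{equation}\label{eq:three}
\|O\|_2^2\leq\frac{4\kappa}a,\qquad\|\chi_R\|_\infty=\|\chi_{ABE}\|_\infty\leq t_jab,\qquad\rank\chi_{AR}=\rank\chi_{BE}\leq\frac2b .
\end{equation}

Let $S$ be the support projector of $\chi_{AR}$, so that $O\chi=OS\chi$. As an operator on $ABR$,
\[
\|OS\|_2^2=\tr\big[(\tr_BO^\dagger O\ox I_R)\,S\big]\leq2\kappa/b .
\]
Thus $OS$ has at most $2\kappa/(b\eta^2)$ singular values above $\eta$. Deleting the others turns $O\chi$ into a vector $v$ with $\|O\chi-v\|\leq2\eta$ and $\rank v_E=\rank v_{ABR}\leq2\kappa/(b\eta^2)$.

Let $\Gamma$ be the support projector of $v_E$, and put $\zeta=\Gamma\chi$. Then $\zeta_R\leq\chi_R$ and
\[
\|O\chi-O\zeta\|=\|(I-\Gamma)(O\chi-v)\|\leq2\eta .
\]
By~\eqref{eq:three} and~\eqref{eq:t}, the vector $O\zeta$ is $K$-simple with
\[
K=\frac{4\kappa}a\cdot\frac{2\kappa}{b\eta^2}\cdot t_jab=\frac{1152\,d^2}{\eta^8}\cdot\frac{t_j}{t_{j-1}^2}=\frac{1152\,d^2u}{\eta^8}.
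\]
The two factors of $\kappa$ correspond to the factor two in front of $I(A:B')$ in~\eqref{eq:halving}.

Let $\xi$ be the sum of the vectors $O\zeta$ over all $(a,b)$ and all components retained in Step~2. It has at most $L=k(\log(d/\eta)+2)^2$ terms, and
\[
\|V\psi-\xi\|\leq\sqrt{1-\lambda^{k-1}}+\sqrt{6k\eta}+2L\eta .
\]
Take $\eta$ to be a sufficiently small universal multiple of $(\delta/(k\log d))^4$. Then the last two terms sum to at most $\sqrt\delta$, and $L$ and $K$ are as claimed.
\end{proof}

On a sum of simple vectors, an arbitrary channel $\cM$ has a short description. We prove this by randomly combining Kraus operators, in the spirit of Maurey's empirical method~\cite{Pisier} and of the channel compression of Lancien and Winter~\cite{LW}.

\begin{lemma}\label{lem:net}
Let $\xi$ be a sum of $L$ vectors, each $K$-simple, and let $0<\epsilon\leq1$. The set of operators $\cM(\xi_{ABE})$, with $\cM$ ranging over the channels from $E$ to $C$, contains an $\epsilon$-net in trace norm whose size has logarithm
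\[
O\big(L^6\epsilon^{-2}(d^2K+d^3)\log(dL/\epsilon)\big).
\]
\end{lemma}

\begin{proof}
Put $\epsilon'=\epsilon/(4L^2)$. The operator $\cM(\xi_{ABE})$ is a sum of $L^2$ terms $O\cM(X)O'^\dagger$, where $O\zeta$ and $O'\zeta'$ are summands of $\xi$ and $X=\tr_R\ketbra\zeta{\zeta'}$. Consider one term. Passing to its adjoint if necessary, we may assume that $r:=\rank\zeta_E\geq\rank\zeta'_E$. We have
\[
\|X\|_1\leq4,\qquad\|X\|_2^2=\tr[\zeta_R\zeta'_R]\leq4\|\zeta_R\|_\infty .
\]

Let $M_y$ be Kraus operators of $\cM$, at most $d^3$ in number. Let $G=\sum_yg_yM_y$, where the $g_y$ are independent and uniform on the unit circle. Then $\|G\|_\infty\leq d^{3/2}$. The variables $g_y\bar g_z$ with $y\neq z$ are centered and orthonormal, so $\EE\,GXG^\dagger=\cM(X)$ and
\[
\EE\|GXG^\dagger-\cM(X)\|_2^2=\sum_{y\neq z}\|M_yXM_z^\dagger\|_2^2\leq\|X\|_2^2 .
\]
For every $s$ there are therefore realizations $G_1,\dots,G_s$ such that $Z=\frac1s\sum_iG_iXG_i^\dagger-\cM(X)$ satisfies $\|Z\|_2^2\leq4\|\zeta_R\|_\infty/s$. By H\"older's inequality on $ABC$,
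\[
\|OZO'^\dagger\|_1\leq\sqrt d\,\|O\|_2\|Z\|_2\leq\epsilon'
\qquad\text{for }s=1+\big\lfloor4d\|O\|_2^2\|\zeta_R\|_\infty/\epsilon'^2\big\rfloor .
\]

Only the restrictions of the $G_i$ to the span of the supports of $\zeta_E$ and $\zeta'_E$ matter. Together they have at most
\[
2sdr\leq2d^3+8d^2K/\epsilon'^2
\]
entries. Round each entry to within $\epsilon'/(12d^3)$, using $O(\log(d/\epsilon'))$ bits. This changes each restriction by at most $\epsilon'/(12d^{3/2})$ in operator norm, and hence each $G_iXG_i^\dagger$ by at most $\epsilon'$ in trace norm.

The rounded entries for all $L^2$ terms form a label of the stated length. It determines $\cM(\xi_{ABE})$ to within $2L^2\epsilon'=\epsilon/2$. Choosing one channel for each label that occurs gives the net.
\end{proof}

We can now show that the exponents of Theorem~\ref{thm:lower} also govern the upper bound.

\begin{theorem}\label{thm:upper}
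There is a universal constant $\mathsf C_1$ such that the following holds for all $\nu>0$ and all integers $d\geq2$ and $k\geq1$. Put $\epsilon_k=\min\{1,(\sqrt{1-\lambda^{k-1}}+5\sqrt\delta)^2\}$. If
\[
n\geq d^{\,4+2/(2^k-1)}\,(2k\log d/\delta)^{\mathsf C_1},
\]
then $\Eb(n)\leq\epsilon_k$ and $\Ec(n)\leq1-(1-\epsilon_k)^2+3\delta$.
\end{theorem}

\begin{proof}
We may assume that $\epsilon_k<1$, and hence that $\delta\leq1/2$. Both $\psi$ and $V$ lie in unit balls of spaces of complex dimension $d^4$, with the Euclidean norm and the operator norm respectively. By the volume bound there is a family of $2^{O(d^4\log(1/\delta))}$ admissible pairs such that every admissible $(\psi,V)$ satisfies $\|V\psi-\widetilde V\widetilde\psi\|\leq\sqrt\delta$ for some pair $(\widetilde\psi,\widetilde V)$ in the family.

For each pair in the family, take the vector $\xi$ of Lemma~\ref{lem:decomp} and the net of Lemma~\ref{lem:net} with $\epsilon=\delta$. The union of these nets consists of positive semidefinite operators, and its size has logarithm at most $d^{\,4+2/(2^k-1)}\poly$.

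Let $\rho\in\cV$, with $\cN,\psi,V,\cM$ as in~\eqref{eq:factor}. Let $\xi$ belong to a nearby pair of the family, and let $X$ be the net element closest to $\cM(\xi_{ABE})$. By~\eqref{eq:dom}, $\|\rho-\cN(\rho_{AB})\|_1\leq2\delta$. Using~\eqref{eq:bures}, we obtain
\begin{align*}
D(\rho,X)&\leq D(\rho,\cN(\rho_{AB}))+\|V\psi-\xi\|+D(\cM(\xi_{ABE}),X)\\
&\leq\sqrt{2\delta}+\big(\sqrt{1-\lambda^{k-1}}+2\sqrt\delta\big)+\sqrt\delta\leq\sqrt{\epsilon_k}.
\end{align*}
In particular $w=\tr X$ is positive. With $F=F(\rho,X/w)$ we have $D(\rho,X)^2=1+w-2\sqrt{wF}\geq1-F$. The normalized nonzero net elements therefore form a list with error at most $\epsilon_k$, which proves the bound on $\Eb$.

The bound on $\Ec$ follows by applying Lemma~\ref{lem:select} of the Appendix to this list, with $f=1-\epsilon_k$ and $\eta=\delta$.
\end{proof}

\begin{remark}
The upper bound extends to the approximate VQMCs of~\cite{VQMC} when their overhead is bounded. Suppose that~\eqref{eq:vqmc} holds up to trace-norm error $\varepsilon$, with $c_1-c_2=1$ and $c_1+c_2\leq2^\nu$. Then $\|\cN_1(\rho_{AB})-\rho\|_1\leq2\delta'$ with $\delta'=\min\{1,\delta+\varepsilon/2\}$. Define admissibility by $\|\cT(\psi_{AB})-\psi_{AB}\|_1\leq2\delta'$. In~\eqref{eq:flux} we then have $g-g'\leq\delta'$, so Step~2 has total squared error at most $k(\delta'+6\eta)$. The remaining steps are unchanged. With $\delta'$ in place of $\delta$ in the budget, both errors are $O(k\delta')$.
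\end{remark}

\section{The optimal error}\label{sec:main}

Choosing the length of the ladder according to the budget gives our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $\mathsf C$ such that the following holds. Let $\nu>0$ and $n=md^4$, where
\[
(2\log d/\delta)^{\mathsf C}\leq m\leq d^2/\mathsf C,
\]
and put $x=4\log d/\log m$. Then both $\Ec(n)$ and $\Eb(n)$ are $\Theta(\min\{1,\nu\log x\})$, with universal implied constants. Moreover, as $x\to\infty$, uniformly over the allowed parameters,
\begin{gather}
\Eb(n)=(1+o(1))\big(1-x^{-\nu/2}\big),\label{eq:sharp}\\
(1-o(1))\big(1-x^{-\nu/2}\big)\leq\Ec(n)\leq(1+o(1))\big(1-x^{-\nu}\big).\label{eq:two}
\end{gather}
\end{theorem}

\begin{proof}
The assumptions give $2\leq x\leq4\log d$, and they force $d$ to be large when $\mathsf C$ is large. We use that $s\mapsto1-2^{-s}$ is increasing and concave, so that
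\begin{equation}\label{eq:concave}
1-2^{-s'}\leq\max\{1,s'/s\}\,(1-2^{-s})\qquad(s,s'>0).
\end{equation}

For the lower bounds, take $k=\max\{1,\lfloor\log x\rfloor-2\}$ and $q=k+9$. If $x\geq8$, then $d^{2/(2^k-1)}\geq d^{8/x}=m^2$, and $m\geq k^2q^3/\mathsf c$ for large $\mathsf C$. If $x<8$, then $k=1$, and $m\leq\mathsf c\,d^2/q^3$ for large $\mathsf C$. Theorem~\ref{thm:lower} applies in both cases. Since $\lambda\leq2^{-\nu/2}$ and $k\leq\log x$, Eq.~\eqref{eq:concave} shows that both errors are at least
\[
\Big(1-\frac5{k+9}\Big)\frac k{\log x}\,\big(1-x^{-\nu/2}\big).
\]
The prefactor is at least $1/8$ and tends to one as $x\to\infty$. Also $1-x^{-\nu/2}=\Theta(\min\{1,\nu\log x\})$.

For the upper bounds, take $k=\lceil\log(x+1)\rceil$. Then $d^{2/(2^k-1)}\leq\sqrt m$. Since $k\leq4\log d$, we also have $(2k\log d/\delta)^{\mathsf C_1}\leq\sqrt m$ once $\mathsf C\geq6\mathsf C_1$. Theorem~\ref{thm:upper} applies, and both errors are $O(k\delta)=O(\nu\log x)$. They are also at most one.

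It remains to prove the upper bounds in~\eqref{eq:sharp} and~\eqref{eq:two}. If $\nu\geq(\log x)^{-1/2}$, then $x^{-\nu/2}=o(1)$ and there is nothing to prove. Otherwise $\nu=o(1)$, so $\lambda=2^{-(1+o(1))\nu/2}$ by~\eqref{eq:lambda}, and $\delta=o(1-x^{-\nu/2})$. Eq.~\eqref{eq:concave} then gives $\epsilon_k\leq(1+o(1))(1-x^{-\nu/2})$. This proves~\eqref{eq:sharp}. Eq.~\eqref{eq:two} follows because $\epsilon\mapsto1-(1-\epsilon)^2$ is increasing and concave on $[0,1]$ and vanishes at zero.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $d\to\infty$, and let $\nu>0$ depend on $d$.
\begin{enumerate}
\item If $\nu\geq1/\log d$ and $n=\lceil d^4(\log d)^a\rceil$ for a sufficiently large constant $a$, then
\[
\Ec(n)=\Theta(\min\{1,\nu\log\log d\}),\qquad\Eb(n)=(1+o(1))\big(1-(\log d)^{-\nu/2}\big).
\]
\item The class $\cV$ can be learned with vanishing error from $d^4(\log d)^{O(1)}$ copies if and only if $\nu\log\log d\to0$.
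\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, apply Theorem~\ref{thm:main} and~\eqref{eq:concave} with $\log x=(1+o(1))\log\log d$. For the second part, suppose first that $\nu\log\log d\to0$. The class grows with $\nu$, so we may apply the first part to $\max\{\nu,1/\log d\}$. Conversely, if $\nu\log\log d$ is bounded away from zero along a subsequence, the first part bounds the error away from zero along that subsequence for every large $a$.
\end{proof}

By the Fuchs--van de Graaf inequalities, the second part also holds for the error in trace distance.

\section{Discussions}

We have determined how much of the advantage of QMCs in tomography survives for VQMCs on three systems of equal dimension. With $\widetilde O(d^4)$ copies, the tolerable virtual non-Markovianity is of order $1/\log\log d$. For estimators that use only the marginals it is of order $1/\log d$. A VQMC whose overhead lies between these scales need not be close to any function of its marginals, and yet it can be learned at the cost of a QMC up to logarithmic factors.

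Several questions remain open. The two sides of~\eqref{eq:two} differ by a factor of at most two, and we have not determined the leading constant for tomography. In trace distance we have located the threshold for vanishing error, but not the order of the error. Our estimator uses joint measurements and an exponentially long list of candidates, so it would also be useful to know whether an efficient procedure can beat the order $\nu\log d$. Finally, the corresponding laws for unequal dimensions and for longer chains remain to be found.

\appendix

\section{From a short description to an estimator}

This appendix supplies the hypothesis selection step in the proof of Theorem~\ref{thm:upper}. The method is a familiar one. Selection was reduced to shadow tomography by B\u adescu and O'Donnell~\cite{BO}. The benefit of allowing an output outside the list is known from the classical work of Bousquet, Kane and Moran~\cite{BKM}. The update rule is matrix multiplicative weights, as in~\cite{ACHKN}. We give a proof because we need the statement in fidelity.

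We use the following result~\cite[Theorem~1.2]{COPW}. The expectations of $M$ operators $0\leq T\leq I$ in an unknown state of dimension $N$ can all be estimated to within $\gamma$, with probability at least $9/10$, from $O(\sqrt{K}\log(M+K)/\gamma^2)$ copies, where $K=\Theta(\log N/\gamma^2)$. The linear dependence on $\log M$ is essential for our application.

\begin{lemma}\label{lem:select}
Let $\cS$ be a finite set of states of dimension $N\geq2$, let $f\in[0,1]$, and let $0<\eta\leq1/2$. There is an estimator using $\log(2|\cS|)\,(\log N/\eta)^{O(1)}$ copies such that $\EE F(\rho,\hat\rho)\geq f^2-3\eta$ whenever $\max_{\sigma\in\cS}F(\rho,\sigma)\geq f$.
\end{lemma}

\begin{proof}
We first show that every finite ensemble $\{p_y,\rho_y\}$ with mean $\bar\rho$ and every state $\sigma$ satisfy
\begin{equation}\label{eq:mean}
\Big(\sum_yp_y\sqrt{F(\rho_y,\sigma)}\Big)^2\leq\sum_yp_y\sqrt{F(\rho_y,\bar\rho)} .
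\end{equation}
By continuity we may assume that all $\rho_y$ are invertible. Put $Z_y=\bar\rho^{-1/2}(\bar\rho^{1/2}\rho_y\bar\rho^{1/2})^{1/2}\bar\rho^{-1/2}$. Then $Z_y\bar\rho Z_y=\rho_y$, so $\tr[\rho_yZ_y^{-1}]=\tr[Z_y\bar\rho]=\sqrt{F(\rho_y,\bar\rho)}$. Operator concavity of the square root gives $\sum_yp_yZ_y\leq I$. H\"older's inequality gives $F(\rho_y,\sigma)\leq\tr[\rho_yZ_y^{-1}]\tr[\sigma Z_y]$. Now~\eqref{eq:mean} follows from the Cauchy--Schwarz inequality.

For a state $\omega$ and $\sigma\in\cS$, consider the compact set of states
\[
\mathcal B_\sigma(\omega)=\big\{\tau:\ F(\tau,\sigma)\geq f,\ \sqrt{F(\tau,\omega)}\leq f-\eta\big\}.
\]
By Uhlmann's theorem, $\sqrt{F(\tau,\cdot)}$ is $1$-Lipschitz for $D$. If $\bar\rho$ lies in the convex hull of $\mathcal B_\sigma(\omega)$, then~\eqref{eq:mean} gives $f\leq f-\eta+D(\bar\rho,\omega)$, and hence $\|\bar\rho-\omega\|_1\geq\eta^2$. Put $\gamma=\eta^2/8$. By the minimax theorem there is an operator $0\leq T_\sigma\leq I$ with
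\[
\tr[T_\sigma(\tau-\omega)]\geq4\gamma\qquad\text{for all }\tau\in\mathcal B_\sigma(\omega).
\]
If the set is empty, we take $T_\sigma=0$.

The estimator starts from $\omega=I/N$ and runs for at most $1+\lfloor2\gamma^{-2}\ln N\rfloor$ rounds. In each round it uses fresh copies to estimate all the numbers $\tr[T_\sigma\rho]$ to within $\gamma$. If some estimate exceeds $\tr[T_\sigma\omega]+2\gamma$, it replaces $\omega$ by the state proportional to $\exp(\ln\omega+\gamma T_\sigma)$. Otherwise it stops. The output is the final $\omega$. By taking medians of repeated runs of the protocol of~\cite{COPW}, we can make all estimates accurate with probability at least $1-\eta$, within the stated number of copies.

Suppose that the estimates are accurate. At each update $\tr[T_\sigma(\rho-\omega)]\geq\gamma$. By the Golden--Thompson inequality and Hoeffding's lemma, the relative entropy of $\rho$ with respect to $\omega$, measured in nats, then changes by at most
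\[
-\gamma\tr[T_\sigma\rho]+\ln\tr[\omega e^{\gamma T_\sigma}]\leq-\gamma^2+\gamma^2/8\leq-\gamma^2/2 .
\]
It is initially at most $\ln N$ and is always nonnegative, so the estimator stops within the allotted rounds. At that point $\tr[T_\sigma(\rho-\omega)]\leq3\gamma$ for every $\sigma$, so $\rho$ lies in none of the sets $\mathcal B_\sigma(\omega)$. Since $F(\rho,\sigma)\geq f$ for some $\sigma$, we conclude that $\sqrt{F(\rho,\omega)}>f-\eta$, and thus $F(\rho,\omega)\geq f^2-2\eta$. Accounting for the failure probability completes the proof.
\end{proof}

\end{document}
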